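# The Exact Strength of First-Order Coinduction in Horn Clause Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coinductive uniform proofs are sound for the greatest complete Herbrand models of logic programs, and use higher-order fixed-point terms to handle infinite data. We extend their coinduction rule to all formulae of intuitionistic first-order logic, add case analysis and auxiliary Horn definitions, and determine the strength of the resulting calculus. Consider any logic program over a finite signature with zero, successor and a list constructor. A universally quantified implication between Horn goals is provable if and only if primitive recursive arithmetic proves that it holds in the model. Each round of lemmas accounts for exactly one level of the Grzegorczyk hierarchy, starting from elementary arithmetic. Adding induction gives exactly Peano arithmetic. In particular, guarded fixed-point terms are not needed to prove such implications, the Fibonacci stream needs no induction, and a five-clause program has a true Horn property that does need it.

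## 1 Introduction

A Horn clause need not describe a finite computation. Take the following clause, whose variables, like those of all clauses below, are universally quantified:

(1) $\mathit{from}(s\,x,y)\supset \mathit{from}(x,[x|y])$

It has no inductive consequences. But if terms may be infinite trees, and the program is read as a greatest fixed point, it defines the stream of all numbers from $x$ onwards. We call this fixed point the *coinductive model* $\mathcal M$.

Komendantskaya and Li [KL19] introduced coinductive uniform proofs to reason about $\mathcal M$. They add a guarded rule CO-FIX to the four logics of Miller et al. [MNPS91], and obtain a "diamond" of four calculi that are sound for Horn formulae. The two first-order calculi cannot name a stream. The two higher-order calculi name it by a guarded fixed-point term, and derive $\exists y\,\mathit{from}(0,y)$ from a lemma about that term. Their paper ends with a program on which the method fails:

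(2) $\mathit{add}(0,x,x)$

(3) $\mathit{add}(x,y,z)\supset \mathit{add}(s\,x,y,s\,z)$

(4) $\mathit{add}(x,y,z)\land \mathit{fibs}(y,z,w)\supset \mathit{fibs}(x,y,[x|w])$

They attribute the failure to the lack of induction, and propose to add induction and to study the use of lemmas. Later work gave further soundness theorems [BKL19] and showed that cut cannot be eliminated [KRB20]. Two questions remain. *Which properties of the coinductive model can be proved by coinduction? At what point does induction become necessary?*

The true properties of coinductive models are not recursively enumerable, so completeness can only be relative to some theory. We identify that theory for an intuitionistic first-order calculus, *co-fol*. In it any formula, even an existential one, may be a coinductive hypothesis. Assumptions and finished lemmas may be analysed by cases, and auxiliary predicates may be defined by Horn clauses. There are no $\lambda$-terms, no fixed-point terms and no induction axioms.

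A *property* is a formula $\forall\vec x\,(G_1\supset G_2)$ in which $G_1,G_2$ are Horn goals. Horn clauses and existential queries are special cases. A *round* proves new lemmas from those of earlier rounds. For every program over a finite signature containing $0$, $s$ and $[\_|\_]$, we prove the following equivalences.

| A property is provable in *co-fol* | if and only if its truth in $\mathcal M$ is provable in |
|---|---|
| with $k\ge1$ rounds | elementary arithmetic plus "$A_k$ is total" |
| with any number of rounds | primitive recursive arithmetic |
| with induction added | Peano arithmetic |

Here $A_1$ is exponentiation, $A_2$ is the tower function, and so on. The boundaries can be seen in a small program, in which $\mathit{ack}(k,x,y)$ computes $y=A_k(x)$:

(5) $\mathit{ack}(0,0,0)$

(6) $\mathit{ack}(0,x,y)\supset \mathit{ack}(0,s\,x,s\,s\,y)$

(7) $\mathit{ack}(s\,w,0,s\,0)$

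(8) $\mathit{ack}(s\,w,x,y)\land \mathit{ack}(w,y,z)\supset \mathit{ack}(s\,w,s\,x,z)$

(9) $\mathit{inf}(x)\supset \mathit{inf}(s\,x)$

Write $\overline k$ for the numeral $s^k0$. The Horn formulae

$$\rho_k:\ \ \mathit{ack}(\overline k,x,y)\land \mathit{inf}(y)\supset \mathit{inf}(x),\qquad\quad \rho:\ \ \mathit{ack}(x,x,y)\land \mathit{inf}(y)\supset \mathit{inf}(x)$$

say that an infinite output can only come from an infinite input. All of them are true in $\mathcal M$.

The equivalences bear on the earlier work in three ways.

- *Infinite data needs no higher-order syntax.* Every property proved in the diamond, also through lemmas with guarded fixed-point terms, is provable in one round of *co-fol*. So is the existence of the Fibonacci stream.
- *Lemmas form a strict hierarchy.* For $k\ge1$, the formula $\rho_k$ needs exactly $k$ rounds, although every round may contain arbitrary first-order cuts.
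- *Induction is needed exactly where primitive recursive arithmetic stops.* The formula $\rho$ is provable with induction and unprovable without it.

Section 2 expresses truth in $\mathcal M$ arithmetically. Section 3 defines the calculus. Section 4 states the theorems and draws these consequences, and Section 5 discusses related work. The appendices contain the full proofs of the theorems.

## 2 Preliminaries, Finite Approximations

Throughout, $\Sigma$ is a finite set of function symbols containing a constant $0$, a unary symbol $s$ and a binary symbol $[\_|\_]$. A *program* $P$ is a finite set of clauses $\forall\vec y\,(B\supset p(\vec t\,))$, where $B$ is a possibly empty conjunction of atoms. An *auxiliary extension* of $P$ adds finitely many clauses whose heads have new predicate symbols. It adds no function symbols.

**Definition 1 (Properties).** *Goals* are built from atoms and $\top$ by $\land$, $\lor$ and $\exists$. A *property* is a sentence $\forall\vec x\,(G_1\supset G_2)$ with goals $G_1,G_2$. If equations and $\bot$ are also allowed in $G_1,G_2$, we speak of a *coherent implication*.

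Let $\mathcal H$ be the algebra of finite and infinite ground trees over $\Sigma$. Over any $\Sigma$-algebra, $P$ has an immediate consequence operator $\mathcal T$. A set $X$ of atoms is *post-fixed* if $X\subseteq\mathcal T(X)$. The coinductive model $\mathcal M$ is the greatest post-fixed set over $\mathcal H$ [Llo87].

Let $F_e$ be the finite quotient of $\mathcal H$ that identifies trees agreeing at all positions of length less than $e$. Thus $F_0$ is a point, and the elements of $F_{e+1}$ are formal expressions $f(\vec c\,)$ with $\vec c$ in $F_e$. Let $\mathcal M_e$ be the greatest post-fixed set over $F_e$. We call $e$ the *precision*.

For $n\le m$, the truncation maps $\mathcal H\to F_m\to F_n$ are surjective homomorphisms; we write $t|n$ for the image of $t$. Homomorphisms send post-fixed sets to post-fixed sets. Hence a goal true in $\mathcal M$ or in $\mathcal M_m$ stays true in $\mathcal M_n$.

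**Definition 2 (Arithmetical form).** For a coherent implication $\pi=\forall\vec x\,(G_1\supset G_2)$, let $\theta_\pi(n,m)$ say:

$$n\le m,\ \text{ and for all }\vec a\text{ in }F_m,\ \text{ if }\mathcal M_m\models G_1(\vec a)\text{ then }\mathcal M_n\models G_2(\vec a|n).$$

Let $\|\pi\|$ be the sentence $\forall n\,\exists m\,\theta_\pi(n,m)$.

The relation $\theta_\pi(n,m)$ is preserved when $m$ grows or $n$ shrinks.

**Lemma 1.** *$\pi$ holds in $\mathcal M$ if and only if $\|\pi\|$ is true.*

*Proof.* Let $\mathcal M'\supseteq\mathcal M$ consist of the atoms whose truncation lies in $\mathcal M_e$ for every $e$. By induction on a goal $G$, possibly with equations and $\bot$,

$$\mathcal M'\models G(\vec t\,)\iff \mathcal M_e\models G(\vec t\,|e)\text{ for all }e. \tag{$*$}$$

Disjunction uses that truth passes to lower precisions, and $\exists$ uses König's lemma. Membership in $\mathcal T(X)$ is expressed by such a goal, so $\mathcal M'$ is post-fixed and equals $\mathcal M$. Now $\|\pi\|$ implies $\pi$ by $(*)$. Conversely, if $\theta_\pi(n,m)$ fails for all $m\ge n$, the counterexamples form an infinite finitely branching tree. A branch refutes $\pi$ in $\mathcal M$. ∎

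*Elementary arithmetic* $\mathsf{EA}$ is the theory $I\Delta_0+\exp$ [HP93]. The set $\mathcal M_e$ is computed by iterating $\mathcal T$ on a set of elementary size, so $\theta_\pi$ is an elementary relation. $\mathsf{EA}$ proves the facts above about the finite structures $\mathcal M_e$. It also proves that auxiliary extensions do not change $\mathcal M_e$ on the old predicates.

Put $A_0(x)=2x$ and $A_{k+1}(x)=A_k^{x}(1)$, where superscripts denote iteration. Each $A_k$ is increasing and has an elementary graph. For $n\ge1$, $\mathsf{EA}$ proves

$$2n\le A_k(n)\le A_{k+1}(n),\qquad A_k^N(n)\le A_{k+1}(N+n),$$

in the sense that the smaller value exists whenever the larger one does. Let $\mathsf{EA}_k$ be $\mathsf{EA}$ plus "$A_k$ is total". Thus $\mathsf{EA}_0=\mathsf{EA}_1=\mathsf{EA}$, and for $k\ge1$ the theory $\mathsf{EA}_k$ corresponds to the Grzegorczyk class $\mathcal E^{k+2}$. The union of these theories is *primitive recursive arithmetic* $\mathsf{PRA}$, formulated in the language of Peano arithmetic $\mathsf{PA}$ [Bek97].

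## 3 Coinductive Proofs with Lemmas

An established fact may be taken apart by cases, whereas a coinductive hypothesis may not. We therefore use two copies $\underline p$ and $p$ of each program predicate. Likewise, besides equality $=$, we use a symbol $\approx$ for an equality that is being proved coinductively. Atoms formed with $p$ or $\approx$ are *pending*. A formula with no pending atoms is *settled*. We write $\underline F$ for $F$ with all its program predicates underlined.

**Definition 3 (Case analysis).** The *completion* $C(P)$ consists of the universal closures of

$$f(\vec x)=f(\vec y)\supset\vec x=\vec y,\qquad f(\vec x)=g(\vec y)\supset\bot\ \ (f\ne g),\qquad \bigvee_{f\in\Sigma}\exists\vec y\ x=f(\vec y),$$

$$\underline p(\vec z)\ \leftrightarrow\bigvee_{\forall\vec y\,(B\supset p(\vec t\,))\in P}\exists\vec y\,(\vec z=\vec t\land\underline B).$$

This is Clark's completion [Cla78], with domain closure and without the occurs-check axioms. It is a finite set of coherent implications.

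**Definition 4 (Guarding).** For pending atoms put

$$\langle p(\vec z)\rangle=\bigvee_{\forall\vec y\,(B\supset p(\vec t\,))\in P}\exists\vec y\,(\vec z\approx\vec t\land B),$$

$$\langle z\approx z'\rangle=\bigvee_{f\in\Sigma}\exists\vec x\,\vec y\,(z=f(\vec x)\land z'=f(\vec y)\land\vec x\approx\vec y).$$

The operation $\langle\cdot\rangle$ fixes $\top$, $\bot$ and settled atoms, and commutes with $\land,\lor,\forall,\exists$. On implications, $\langle F\supset F'\rangle=F\supset\langle F'\rangle$. Finally, $F^\top$ is $F$ with every pending atom replaced by $\top$.

The calculus *co-fol* is intuitionistic first-order natural deduction with equality, extended by the axioms $t\approx t$ and $\langle A\rangle\supset A$ for pending atoms $A$, and by the rule

$$\frac{\Gamma\vdash M^\top\qquad\Gamma,M\vdash\langle M\rangle}{\Gamma\vdash M}\ \ \text{CO-FIX}.$$

For the core formulae of [KL19], built from program atoms by $\land,\supset,\forall$, the first premise is trivial. The second expresses their guard: every head must be resolved against a program clause. Matching up to $\approx$ takes the place of conversion of fixed-point terms.

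**Definition 5 (Rounds).** Let $\Lambda_0=\emptyset$. Let $\Lambda_{k+1}$ be the set of properties $\forall\vec x\,(G_1\supset G_2)$ such that

$$C(P),\ \underline{\Lambda_k}\ \vdash\ \forall\vec x\,(\underline{G_1}\supset G_2).$$

A property $\pi$ is *provable with $k$ rounds*, written $P\looparrowright_k\pi$, if over some auxiliary extension $P'$ of $P$ the formula $\underline\pi$ follows from $C(P')$ and $\underline{\Lambda_k}$ in intuitionistic first-order logic.

So the conclusion of a lemma becomes settled once its proof is finished. Clearly $\Lambda_k\subseteq\Lambda_{k+1}$, and proofs survive auxiliary extensions.

**Example 1 (A stream without a fixed-point term).** For clause (1), take $M=\forall x\,\exists y\,\mathit{from}(x,y)$. The premise $M^\top$ is trivial. Assume $M$ and fix $x$. There is a $c$ with $\mathit{from}(s\,x,c)$, and then $\langle \mathit{from}(x,[x|c])\rangle$ holds. So CO-FIX proves $M$.

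**Example 2 (From $\rho_k$ to $\rho_{k+1}$ in one round).** Take

$$M=\forall x\,y\,\big(\underline{\mathit{ack}}(\overline{k+1},x,y)\land\underline{\mathit{inf}}(y)\supset \mathit{inf}(x)\big).$$

To prove $\langle M\rangle$, analyse the first assumption. Clause (7) gives $y=s\,0$, which the completion shows to contradict $\underline{\mathit{inf}}(y)$. Clause (8) gives $x=s\,x'$, $\underline{\mathit{ack}}(\overline{k+1},x',y')$ and $\underline{\mathit{ack}}(\overline k,y',y)$. The lemma $\underline{\rho_k}$ yields $\underline{\mathit{inf}}(y')$, and $M$ yields $\mathit{inf}(x')$. Hence $\langle \mathit{inf}(x)\rangle$.

The calculus *with induction* has a further settled predicate $\mathit{nat}$, which does not occur in properties. To the completion we add $\mathit{nat}(0)$, $\forall x\,(\mathit{nat}(x)\supset \mathit{nat}(s\,x))$ and, for every formula $F$, the closure of

$$F(0)\land\forall x\,(F(x)\supset F(s\,x))\supset\forall x\,(\mathit{nat}(x)\supset F(x)).$$

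## 4 Soundness and Completeness for Logic Programs

Let $P$ be any program over $\Sigma$, and $\pi$ any property of its predicates.

**Theorem 1 (Soundness, with a bound).** *If $P\looparrowright_k\pi$, then for some $c$,*

$$\mathsf{EA}_k\vdash\forall n\ge1\ \ \theta_\pi(n,A_k^c(n)).$$

*In particular, $\mathsf{EA}_k\vdash\|\pi\|$ and $\pi$ holds in $\mathcal M$.*

*Proof (sketch).* To reach precision $n$, a round needs only elementarily many ground instances of earlier lemmas. Along a sufficiently sparse sequence of precisions, each instance fails at most once. So at some precision they all hold. Building the sequence iterates the bound of the previous round. The details are in Appendix A. ∎

The converse uses part (b) of the next lemma.

**Lemma 2.** *For the program (5)–(9):*

*(a) $\theta_{\rho_j}(a+1,m)$ fails if $m\le A_j(a)$, and $\theta_\rho(a+1,m)$ fails if $m\le A_a(a)$.*

*(b) $\mathsf{EA}\vdash\|\rho_1\|$ and $\mathsf{PA}\vdash\|\rho\|$.*

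*Proof.* In $F_m$, every numeral $\overline b$ with $b\ge m$ equals $s^\omega|m$, and so satisfies $\mathit{inf}$. For $b<m$, the equation $0=\overline b$ forces $b=0$, and $s\,z=\overline b$ forces $b>0$ and $z=\overline{b-1}$. In particular $\mathit{inf}(\overline b)$ fails. Part (a) follows by taking $x=\overline a$ and $y=\overline{A_j(a)}$.

For (b), let $1\le n\le m$. Suppose that $\mathcal M_m\models \mathit{ack}(w,x,y)\land \mathit{inf}(y)$ and $\mathcal M_n\not\models \mathit{inf}(x|n)$. Then $x$ begins with $s^af$ for some $a<n$ and $f\ne s$. Each clause for $\mathit{ack}$ either has $0$ as second argument, or removes one $s$ from that argument and recurses on the rest. Hence $x=\overline a$.

Suppose also that $w=\overline j$, with $j<m$ and $A_j(a)<m$. By the first paragraph, induction on $j$ and then on $a$ gives $y=\overline{A_j(a)}$; all intermediate values are below $m$. This contradicts $\mathit{inf}(y)$. So $\mathsf{EA}$ proves $\theta_{\rho_1}(n,2^n+1)$, and $\mathsf{PA}$ proves $\theta_\rho(n,A_n(n)+1)$. ∎

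**Theorem 2 (Completeness).** *Let $k\ge1$. If $\mathsf{EA}_k\vdash\|\pi\|$, then $P\looparrowright_k\pi$.*

*Proof (sketch).* The completion of the two usual clauses for list membership interprets a weak arithmetic. The numbers lying in all its definable initial segments form a model of $\mathsf{EA}$. A single existential coinductive hypothesis reduces $\pi$ to its approximation at one such number. This settles $k=1$. For larger $k$, we derive $\pi$ from $\rho_k$ and two lemmas of the first round. The details are in Appendix B. ∎

**Corollary 1 (Exact strength).** *For $k\ge1$, $P\looparrowright_k\pi$ if and only if $\mathsf{EA}_k\vdash\|\pi\|$. Hence $\pi$ is provable with some number of rounds if and only if $\mathsf{PRA}\vdash\|\pi\|$.*

Since $\|\pi\|$ is $\Pi_2$, one may replace $\mathsf{PRA}$ here by $I\Sigma_1$ or by $\mathsf{WKL}_0$ [Sim09, §IX.3].

**Theorem 3 (Induction).** *$\pi$ is provable in the calculus with induction if and only if $\mathsf{PA}\vdash\|\pi\|$. In that case one round suffices.*

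The proofs of Theorem 3 and of the next corollary are in Appendix C. Recall that *co-hohh* is the strongest calculus of the diamond.

**Corollary 2 (Elimination of fixed-point terms).** *Suppose that $M_1,\dots,M_r$ are proved successively from $P$ in co-hohh, with earlier ones available as hypotheses but not as guarding clauses. Suppose that the property $\pi$ has a uniform proof from $P,M_1,\dots,M_r$, and that all fixed-point terms in these proofs are guarded in the sense of [KL19]. Then $P\looparrowright_1\pi$.*

**Corollary 3 (Fibonacci).** *For the program (2)–(4), $P\looparrowright_1\exists w\,\mathit{fibs}(0,s\,0,w)$.*

*Proof.* Argue in $\mathsf{EA}$, writing $\phi_i$ for the $i$th Fibonacci number. Truncate to precision $e$ the atoms

$$\mathit{add}(\overline a,\overline b,\overline{a+b})\quad(a,b\le e),\qquad \mathit{fibs}\big(\overline{\phi_i},\overline{\phi_{i+1}},[\overline{\phi_i},\overline{\phi_{i+1}},\dots]\big)\quad(i\le e+1).$$

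Larger values of $a,b,i$ give no new truncations, because all numerals from $\overline e$ onwards coincide. So this set is post-fixed, and the goal holds in every $\mathcal M_e$. Apply Theorem 2. ∎

**Corollary 4 (Strictness).** *For $k\ge1$, the formula $\rho_k$ is provable from (5)–(9) with $k$ rounds and not with fewer. The formula $\rho$ is provable with induction, and is not provable without it in any number of rounds.*

*Proof.* Appendix B.3 shows that $\rho_k\in\Lambda_k$. Lemma 2(b) and Theorem 3 give $\rho$ with induction. For fixed $k\ge1$ and $c$, and all large $a$,

$$A_{k-1}^c(a+1)\le A_{k-1}^c(A_k(a-c))=A_k(a)\le A_a(a).$$

By Lemma 2(a), neither $\rho_k$ nor $\rho$ satisfies the bound of Theorem 1 for $k-1$ rounds. ∎

## 5 Conclusions, Discussion, Future and Related Work

Circular reasoning and the construction of infinite data can both be handled by one first-order rule. Given case analysis and auxiliary definitions, the strength of that rule depends on how often a finished conclusion is turned into an assumption that can be taken apart. One round gives $\mathsf{EA}$, and the rounds together give $\mathsf{PRA}$.

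The closest earlier work is the line [FKSP16, KL19, BKL19, KRB20]. It provides guarded rules, soundness theorems, the failure of cut elimination and heuristics for finding lemmas. It does not characterise the provable properties of $\mathcal M$. Leivant and Ramyaa [LR12] characterise the stream functions that can be proved correct by a restricted coinduction scheme. Their result concerns definable functions, whereas ours concerns the provable statements about a given program.

Several of our tools come from elsewhere. The two-premise form of CO-FIX is a relative of Scott's fixed-point induction [Sco93]. Its stage semantics, and the fact that existential quantifiers can pass through a guard, are familiar from step-indexed logic [BMSS12]; [BKL19] relates that logic to uniform proofs. Appendix B.2 uses Solovay's shortening of initial segments and Friedman's translation [Fri78]. The link between definable initial segments and $\mathsf{EA}$ is due to Wilkie and Paris [WP87]; see also [Pud85], and [Pak19] for a higher-order analogue. The hierarchy of rounds parallels that of nested $\Sigma_1$ induction rules [Bek97].

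What is new here is the exact correspondence for properties of infinite trees. The arguments that connect it to the arithmetical tools are the choice of precision in Appendix A, the coinductive hypothesis in B.2, and the factorisation through $\rho_k$ in B.3.

The results have limits. Unlike uniform proofs, *co-fol* is not goal-directed. Our completeness proof uses auxiliary predicates and coinductive hypotheses with nested quantifiers. We do not know whether hypotheses of the shape $\forall\vec x\,(\underline{G_1}\supset G_2)$ suffice when the number of rounds is unbounded. Finally, we claim soundness in $\mathcal M$ only for properties. Other formulae derived inside a round are valid in the stage semantics of Appendix A, and need not hold in $\mathcal M$.

## References

[Bek97] L. D. Beklemishev. Induction rules, reflection principles, and provably recursive functions. *Ann. Pure Appl. Logic* 85, 1997.

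[BKL19] H. Basold, E. Komendantskaya, Y. Li. Coinduction in uniform: foundations for corecursive proof search with Horn clauses. *ESOP* 2019. arXiv:1811.07644.

[BMSS12] L. Birkedal, R. E. Møgelberg, J. Schwinghammer, K. Støvring. First steps in synthetic guarded domain theory: step-indexing in the topos of trees. *Log. Methods Comput. Sci.* 8(4), 2012.

[Cla78] K. L. Clark. Negation as failure. In *Logic and Data Bases*, Plenum, 1978.

[FKSP16] P. Fu, E. Komendantskaya, T. Schrijvers, A. Pond. Proof relevant corecursive resolution. *FLOPS* 2016. arXiv:1511.09394.

[Fri78] H. Friedman. Classically and intuitionistically provably recursive functions. In *Higher Set Theory*, LNM 669, 1978.

[HP93] P. Hájek, P. Pudlák. *Metamathematics of First-Order Arithmetic*. Springer, 1993.

[KL19] E. Komendantskaya, Y. Li. Coinductive uniform proofs. arXiv:1903.07371, 2019.

[KRB20] E. Komendantskaya, D. Rozplokhas, H. Basold. The new normal: we cannot eliminate cuts in coinductive calculi, but we can explore them. *Theory Pract. Log. Program.* 20, 2020. arXiv:2008.03714.

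[Llo87] J. W. Lloyd. *Foundations of Logic Programming*, 2nd ed. Springer, 1987.

[LR12] D. Leivant, R. Ramyaa. Implicit complexity for coinductive data: a characterization of corecurrence. arXiv:1201.1119, 2012.

[MNPS91] D. Miller, G. Nadathur, F. Pfenning, A. Scedrov. Uniform proofs as a foundation for logic programming. *Ann. Pure Appl. Logic* 51, 1991.

[Pak19] F. Pakhomov. A weak set theory that proves its own consistency. arXiv:1907.00877, 2019.

[Par71] R. Parikh. Existence and feasibility in arithmetic. *J. Symb. Logic* 36, 1971.

[Pud85] P. Pudlák. Cuts, consistency statements and interpretations. *J. Symb. Logic* 50, 1985.

[Sco93] D. S. Scott. A type-theoretical alternative to ISWIM, CUCH, OWHY. *Theoret. Comput. Sci.* 121, 1993.

[Sim09] S. G. Simpson. *Subsystems of Second Order Arithmetic*, 2nd ed. Cambridge University Press, 2009.

[Vis09] A. Visser. Cardinal arithmetic in the style of Baron von Münchhausen. *Rev. Symb. Logic* 2, 2009.

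[WP87] A. J. Wilkie, J. B. Paris. On the scheme of induction for bounded arithmetic formulas. *Ann. Pure Appl. Logic* 35, 1987.

## A Full Proof of Theorem 1

We use the following standard consequence of cut elimination [HP93, §V.5].

**Fact 1.** *For each $r$ there is a $c$ such that $\mathsf{EA}$ proves the following. If a set of universal sentences has a classical sequent refutation of size $\ell$ whose formulae have logical depth at most $r$, then it has a propositionally inconsistent set of ground instances of total size at most $A_1^c(\ell)$.*

Call a coherent implication $\delta$ *$k$-bounded* if $\mathsf{EA}_k\vdash\forall n\ge1\ \theta_\delta(n,A_k^c(n))$ for some $c$. Underlining is ignored here. A $k$-bounded implication is also $(k+1)$-bounded.

The completion is $0$-bounded. Indeed, the injectivity axioms satisfy $\theta(n,n+1)$, and all its other axioms hold in $\mathcal M_n$ for $n\ge1$. So Theorem 1 follows by induction on $k$ from the next proposition, applied to the auxiliary extension used in the proof.

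**Proposition 1.** *Let $\Delta$ be a finite set of settled, $k$-bounded coherent implications, and let $\pi=\forall\vec x\,(G_1\supset G_2)$ be a property.*

*(a) If $\Delta\vdash\forall\vec x\,(\underline{G_1}\supset G_2)$ in co-fol, then $\pi$ is $(k+1)$-bounded.*

*(b) If $\underline\pi$ follows from $\Delta$ in first-order logic, then $\pi$ is $k$-bounded.*

*Proof.* We prove (a) first.

**Analysis.**

1. Add a sort of *stages*, with $0$, successor and $\le$. Give each pending predicate a stage argument. Define $F^j$ by inserting $j$ into the pending atoms, commuting with $\land,\lor,\forall,\exists$, and putting
$$(F\supset F')^j=\forall i\le j\,(F^i\to F'^{\,i}).$$
Let $U$ be the classical theory with the equality axioms and the following axioms, where $A$ ranges over the pending predicates applied to variables:
   - $\le$ is a preorder, and $j\le j+1$;
   - $i\le0\to i=0$, and $i\le j+1\to i\le j\lor i=j+1$;
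   - $A^0$, and $(x\approx x)^j$;
   - $i\le j\land A^j\to A^i$, and $\langle A\rangle^j\to A^{j+1}$.

   Treating $=$ as an ordinary predicate, we can write $U$ as a finite set of universal sentences.

2. By induction on $F$, the theory $U$ proves
$$i\le j\land F^j\to F^i,\qquad F^0\leftrightarrow(F^\top)^0,\qquad \langle F\rangle^j\to F^{j+1},$$
and it proves $F^j\leftrightarrow F$ for settled $F$. Only the third formula, for an implication, needs an argument. Assume $(F\supset\langle F'\rangle)^j$, $i\le j+1$ and $F^i$. If $i\le j$, we obtain $\langle F'\rangle^i$, then $F'^{\,i+1}$, then $F'^{\,i}$. If $i=j+1$, we obtain $F^j$, then $\langle F'\rangle^j$, then $F'^{\,i}$.

3. Call a formula $K(j)$ *inductive* if $U$ proves that it holds at $0$, is closed under successor and is closed downwards. We claim that for every derivable sequent $\Gamma\vdash F$ there is an inductive $K$ with
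$$U\vdash K(j)\land\Gamma^j\to F^j.$$
For the axioms and the intuitionistic rules this is the usual soundness argument for Kripke semantics, using the conjunction of the formulae $K$ of the premises. For CO-FIX, let $K_0$ serve for both premises. Put
$$K(j)=K_0(j)\land\forall i\le j\ \forall\vec v\,(\Gamma^i\to M^i),$$
where $\vec v$ lists the free variables of $\Gamma$ and $M$. The first premise gives $K(0)$. Assume $K(j)$ and $\Gamma^{j+1}$. We obtain in turn $\Gamma^j$, $M^j$, $\langle M\rangle^j$ and $M^{j+1}$. So $K(j+1)$ holds, and the claim follows.

4. We thus have an inductive $K$ such that $U,\Delta\vdash K(j)\land\underline{G_1}\to G_2^j$. Write each member of $\Delta$ as $\forall\vec z\,(\alpha(\vec z)\to\exists\vec y\,\beta(\vec z,\vec y))$, with $\alpha,\beta$ positive and quantifier-free. Let $\Delta'$ consist of the Skolem forms $\forall\vec z\,(\alpha(\vec z)\to\beta(\vec z,\vec h(\vec z)))$. No equality axioms are added for the symbols $\vec h$. Choose $c$ so that $g=A_k^c$ is a bound for all of $\Delta$.

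**Construction.** Now argue in $\mathsf{EA}_{k+1}$, and fix $n\ge1$.

5. Let $Y_0$ be the set of all pending atoms over $F_n$, and let $L$ be its size. Let $Y_{j+1}$ consist of those $A$ for which $\langle A\rangle$ holds in $F_n$ under $Y_j$. This sequence decreases, so it is constant from $Y_L$ onwards. In $Y_j$ the relation $\approx$ is reflexive, and implies agreement at precision $\min(j,n)$. So in $Y_L$ it is equality. The program atoms of $Y_L$ therefore form a post-fixed set, and lie in $\mathcal M_n$.

6. Derive $K(L)$ from $K(0)$ in $L$ steps. With step 4, this refutes
$$U,\quad\Delta',\quad\underline{G_1}(\vec c\,),\quad\neg G_2^L(\vec c\,),$$
where $\vec c$ are new constants. Replace the existential variables of $\underline{G_1}$ by further constants, so that all these sentences are universal. The size of the refutation is elementary in $n$, and the depth of its formulae does not depend on $n$. Fact 1 gives an inconsistent set $S$ of ground instances, whose number $N$ is elementarily bounded in $n$.

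7. Put $e_i=g^i(n)$ for $i\le N$, and $d=e_N$. These numbers exist, because
$$d\le A_{k+1}(cN+n)\le A_{k+1}^{c'}(n)$$
for a constant $c'$. It remains to prove $\theta_\pi(n,d)$.

**Verification.** Suppose that $\mathcal M_d\models G_1(\vec a)$ and $\mathcal M_n\not\models G_2(\vec a|n)$.

8. Evaluate stage terms as numbers and all other terms in $F_d$. The constants $\vec c$ denote $\vec a$, and the further constants denote witnesses for $G_1(\vec a)$. Let $\vec h(\vec z)$ be a tuple $\vec y$ that makes $\beta(\vec z,\vec y)$ true at the greatest possible precision $e\le d$, and an arbitrary tuple if there is none. Truncation is surjective, so this one tuple is a witness at *every* precision at which there is a witness.

9. For $n\le e\le d$ define a valuation $V_e$ of ground atoms. Read $=$ and $\underline p$ in $\mathcal M_e$, after truncation to $e$. Read pending atoms of stage $j$ in $Y_j$, after truncation to $n$. Read the relations between stages as usual. Each $V_e$ satisfies all instances of $U$ and the sentence obtained from $\underline{G_1}(\vec c\,)$. By step 5 it also satisfies all instances of $\neg G_2^L(\vec c\,)$.

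10. Suppose that an instance $\alpha(\vec z)\to\beta(\vec z,\vec h(\vec z))$ fails under $V_{e_i}$, with $i<N$. By step 8, $\exists\vec y\,\beta(\vec z,\vec y)$ fails at precision $e_i$. By the choice of $g$, the formula $\alpha(\vec z)$ fails at precision $e_{i+1}$, and hence at all higher ones. So the instance holds under every later $V_{e_{i'}}$.

Each member of $S$ thus fails under at most one of the $N+1$ valuations $V_{e_0},\dots,V_{e_N}$. One of them satisfies all of $S$, a contradiction. This proves (a).

For (b), Herbrand's theorem gives a fixed inconsistent set $S$ of instances of the equality axioms, $\Delta'$, $\underline{G_1}(\vec c\,)$ and $\neg\underline{G_2}(\vec c\,)$. Repeat steps 7–10, noting that $G_2(\vec a)$ fails at every precision $e\ge n$. Now $N$ is a constant, so $d=A_k^{cN}(n)$, and the argument takes place in $\mathsf{EA}_k$. ∎

## B Full Proof of Theorem 2

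### B.1 Programs with fuel

Let $P^\circ$ have a new predicate $E$, and a new predicate $p^\circ$ for each predicate $p$ of $P$. For a goal $G$, let $G^\circ(u)$ result from replacing each $p(\vec t\,)$ by $p^\circ(u,\vec t\,)$. The clauses of $P^\circ$ are

$$E(0,x,y),\qquad \bigwedge_iE(u,x_i,y_i)\supset E(s\,u,f(\vec x),f(\vec y)),$$

$$p^\circ(0,\vec z),\qquad \bigwedge_iE(u,z_i,t_i)\land B^\circ(u)\supset p^\circ(s\,u,\vec z),$$

for all $f\in\Sigma$, all $p$, and all clauses $B\supset p(\vec t\,)$ of $P$. We regard $E$ as $\approx^\circ$. Put

$$W(u)=\bigwedge_p\forall\vec z\,\big(\underline{p^\circ}(u,\vec z)\supset p(\vec z)\big),$$

where $p$ ranges over $\approx$ and the predicates of $P$. Case analysis on $\underline{p^\circ}(s\,u,\vec z)$ gives the first of the following formulae from the completion. Induction on the goal $G$ gives the second.

$$W(u)\supset\langle W(s\,u)\rangle,\qquad\qquad W(u)\land\underline{G^\circ}(u)\supset G. \tag{$\dagger$}$$

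**Lemma 3.** *Let $D$ be a $\Sigma$-algebra in which every element has the form $f(\vec x)$, equipped with relations closed under $P^\circ$. Let $\tau:D\to F_n$ be a surjective homomorphism. If $\mathcal M_n\models G(\tau\vec x)$, then $D\models G^\circ(\overline n,\vec x)$.*

*Proof.* We show by induction on $j\le n$ that

- $(\tau z)|j=(\tau z')|j$ implies $E(\overline j,z,z')$, and
- $p(\tau\vec z)\in\mathcal M_n$ implies $p^\circ(\overline j,\vec z)$.

Both hold at $0$. For the first at $j+1$, write $z=f(\vec x)$ and $z'=g(\vec y)$. Then $f=g$ and $(\tau\vec x)|j=(\tau\vec y)|j$, so the clause for $E$ applies. For the second, take a clause instance that justifies $p(\tau\vec z)$ in $\mathcal M_n$, and lift its variables to $D$. Then $\tau\vec z=\tau\vec t$, and the induction hypothesis gives all premises of the clause for $p^\circ$. The lemma follows by induction on $G$, lifting witnesses along $\tau$. ∎

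We shall use this proof inside $\mathsf{EA}$ for finite $D$, and inside structures that satisfy induction up to $n$ for all formulae.

### B.2 One round

We use one more known result: adjunctive set theory interprets Robinson arithmetic (see [Vis09]), which in turn interprets $I\Delta_0$ [HP93, §V.5].

**Fact 2.** *$I\Delta_0$ has a parameter-free interpretation in the theory whose axioms are $\exists w\,\forall x\,(x\notin w)$ and $\forall y\,t\,\exists w\,\forall x\,(x\in w\leftrightarrow x=y\lor x\in t)$.*

Let $Q$ extend $P\cup P^\circ$ by the clauses

$$\mathit{member}(x,[x|t]),\qquad \mathit{member}(x,t)\supset \mathit{member}(x,[y|t]),$$

with $\mathit{member}$ new. Then $C(Q)$ proves the axioms of Fact 2 when $\in$ is read as $\underline{\mathit{member}}$.

**Proposition 2.** *If $\mathsf{EA}\vdash\|\pi\|$, then $\pi\in\Lambda_1$ over $Q$.*

*Proof.* Let $\pi=\forall\vec x\,(G_1\supset G_2)$.

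**Analysis.** Let $D$ be any classical model of $C(Q)$, and let $\mathcal N\models I\Delta_0$ be interpreted in it by Fact 2. "Definable" means definable in $D$.

1. A *segment* is a downward closed subset of $\mathcal N$ that contains $0$ and is closed under successor. Let $I$ be the intersection of all segments definable without parameters. If $J$ is such a segment, so is
$$\{x: 2^x\text{ exists and }\forall y\in J\ (y+2^x\in J)\}.$$
Hence $I$ is closed under exponentiation, and $I\models\mathsf{EA}$.

2. Induction up to any $n\in I$ holds for all formulae, with parameters. To see this, given $\varphi(x,\vec v)$, consider the set of $x$ such that, for all $\vec v$,
$$\varphi(0,\vec v)\land\forall y\,(\varphi(y,\vec v)\to\varphi(y+1,\vec v))\ \to\ \forall y\le x\ \varphi(y,\vec v).$$
This is a segment definable without parameters, so it contains $I$. Now apply this observation to $\varphi(x,\vec v)\lor x>n$. By such an induction, every definable subset of $[0,n]$ has a code in $I$.

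3. Let $\Phi(Z)$ be built by $\land,\lor,\exists$ from atoms $Z(\vec z)$ and settled formulae. Then the equation $Z=\Phi(Z)$ has a solution defined by one formula in all models $D$. Code tuples as lists. Call $w$ *good* if for every $v$ some element has exactly the members of $v$ and $w$. The good elements include $0$, and are closed under adjoining a member and under binary unions. Let $Z(z)$ say that $z$ belongs to a good $w$ with $w\subseteq\Phi(w)$. Monotonicity gives $Z\subseteq\Phi(Z)$. Conversely, $z\in\Phi(Z)$ depends on boundedly many members of $Z$. Take the union of their witnesses $w$ and adjoin $z$.

4. Apply step 3 to the graphs of the recursions
$$\overline0=0,\quad\overline{j+1}=s\,\overline j;\qquad\quad \tau_0(x)=*,\quad\tau_{j+1}(f(\vec x))=\ulcorner f(\tau_j\vec x)\urcorner.$$
Here $*$ codes the point of $F_0$, and formal expressions are coded by polynomial pairing. By step 2 and the constructor axioms, for $j\in I$ these graphs define a unique numeral $\overline j\in D$ and a surjection $\tau_j:D\to F_j$, where $F_j$ is computed in $I$. The same induction gives $\tau_{j+1}(x)|j=\tau_j(x)$. So the $\tau_j$ are homomorphisms compatible with truncation.

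5. For every $n\in I$ we have
$$D\models\forall\vec x\,\big(\underline{G_1}(\vec x)\to\underline{G_2^\circ}(\overline n,\vec x)\big).$$
Indeed, $I\models\|\pi\|$, so $\theta_\pi(n,m)$ holds for some $m\in I$. Consider the atoms $p(\tau_m\vec z)$ with $p$ in $P$ and $D\models\underline p(\vec z)$. This set is coded in $I$ by step 2, and is post-fixed by the completion. So it lies in $\mathcal M_m$. Thus $\underline{G_1}(\vec x)$ gives $\mathcal M_m\models G_1(\tau_m\vec x)$, and then $\mathcal M_n\models G_2(\tau_n\vec x)$. Apply Lemma 3, whose induction is available by step 2.

**Construction.**

6. Every definable segment is given by a formula that provably defines a segment: replace $\varphi(x)$ by "if $\varphi$ defines a segment, then $\varphi(x)$". Such formulae are closed under conjunction. By step 5 and compactness there is one, $J_0$, such that $C(Q)$ proves the implication of step 5 for every $n$ satisfying $J_0$ and every numeral for $n$. Let $J(u)$ say that $u$ is a numeral for some such $n$, according to the graph in step 4. Then $C(Q)$ proves classically
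$$J(0),\qquad J(u)\supset J(s\,u),\qquad J(u)\land\underline{G_1}(\vec x)\supset\underline{G_2^\circ}(u,\vec x). \tag{$\ddagger$}$$

7. We make $(\ddagger)$ intuitionistic. Put $R=\underline{G_2^\circ}(u',\vec x\,')$, with fresh variables. Let $F^R$ be the Gödel–Gentzen translation of $F$ with $R$ in place of $\bot$ [Fri78]. For positive existential $G$, the formula $G^R$ is equivalent to $(G\supset R)\supset R$. So coherent axioms imply their own translations, and $C(Q)$ proves the translations of $(\ddagger)$ intuitionistically. Put
$$J^*(u)=\forall u'\,\vec x\,'\ J^R(u).$$
The first two formulae of $(\ddagger)$ hold for $J^*$ at once. For the third, instantiate $u',\vec x\,'$ by $u,\vec x$. The conclusion becomes $(R\supset R)\supset R$, which gives $R$.

**Verification.**

8. Apply CO-FIX to
$$M=\exists u\,(J^*(u)\land W(u)).$$
The premise $M^\top$ holds with $u=0$. Since $J^*$ is settled, $\langle M\rangle$ is $\exists u\,(J^*(u)\land\langle W(u)\rangle)$. By $(\dagger)$ and $(\ddagger)$, if $u$ witnesses $M$ then $s\,u$ witnesses $\langle M\rangle$. So $M$ is derivable.

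9. Take a witness $u$ of $M$, and assume $\underline{G_1}(\vec x)$. Then $(\ddagger)$ gives $\underline{G_2^\circ}(u,\vec x)$, and $(\dagger)$ gives $G_2(\vec x)$. ∎

### B.3 Several rounds

Let $k\ge1$ and $\mathsf{EA}_k\vdash\|\pi\|$. Extend $P$ by $P^\circ$ and by a fresh copy of (5)–(9). Each use of Proposition 2 adds further auxiliary clauses. By Lemma 2(b) and Proposition 2, $\rho_1\in\Lambda_1$. By Example 2, $\rho_k\in\Lambda_k$.

**Analysis.** There is a $c\ge1$ such that

$$\mathsf{EA}\vdash\forall n\,m\ \big(A_k^c(n)=m\to\theta_\pi(n,m)\big). \tag{$\S$}$$

This is Parikh's argument [Par71]. Suppose there is no such $c$. By compactness and the monotonicity of $\theta_\pi$, some model of $\mathsf{EA}$ has an $n$ for which every $A_k^c(n)$ exists and every $\theta_\pi(n,A_k^c(n))$ fails. The elements below these values form a model of $\mathsf{EA}_k$ in which $\|\pi\|$ fails, a contradiction.

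**Construction.** Let $\lambda_1$ and $\lambda_2$ be the universal closures of

$$G_1(\vec x)\supset\exists u\,v_1\dots v_c\,\Big(G_2^\circ(u,\vec x)\land\bigwedge_{i<c}\mathit{ack}(\overline k,v_i,v_{i+1})\land \mathit{inf}(v_c)\Big),$$

$$G_2^\circ(u,\vec x)\land \mathit{inf}(u)\supset G_2(\vec x),$$

where $v_0$ stands for $s\,u$. These lemmas, together with $\rho_k$, imply $\pi$. Indeed, assume $\underline{G_1}$ and apply $\underline{\lambda_1}$. Then $c$ uses of $\underline{\rho_k}$ give $\underline{\mathit{inf}}(s\,u)$. Case analysis gives $\underline{\mathit{inf}}(u)$, and $\underline{\lambda_2}$ gives $\underline{G_2}$. So it suffices to show that $\lambda_1,\lambda_2\in\Lambda_1$.

**Verification.** For $\lambda_2$, apply CO-FIX to $\forall u\,(\underline{\mathit{inf}}(u)\supset W(u))$. If $\underline{\mathit{inf}}(u)$, then $u=s\,u'$ with $\underline{\mathit{inf}}(u')$. The coinductive hypothesis gives $W(u')$, and $(\dagger)$ gives $\langle W(u)\rangle$. The second part of $(\dagger)$ then yields $\lambda_2$.

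For $\lambda_1$, we show in $\mathsf{EA}$ that it holds in $\mathcal M_e$ for every $e\ge1$. This proves $\|\lambda_1\|$, so Proposition 2 applies.

For $j\le k$ and $a\le e$, let $b_j(a)$ be $A_j(a)$ if that value exists and is less than $e$, and let it be $e$ otherwise. These functions are elementary, and for $a<e$ they satisfy $b_{j+1}(a+1)=b_j(b_{j+1}(a))$. All numerals from $\overline e$ onwards coincide in $F_e$. Hence the atoms

$$\mathit{ack}\big(\overline j,\overline a,\overline{b_j(a)}\big)\quad(j\le k,\ a\le e)\qquad\text{and}\qquad \mathit{inf}(\overline e)$$

form a post-fixed set, and belong to $\mathcal M_e$.

Assume $\mathcal M_e\models G_1(\vec x)$. Let $n<e$ be greatest with $b_k^c(n)<e$, and let $n=0$ if there is no such number. In both cases $b_k^c(n+1)=e$. So the values $u=\overline n$ and $v_i=\overline{b_k^{\,i}(n+1)}$ satisfy the $\mathit{ack}$ and $\mathit{inf}$ atoms of $\lambda_1$.

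It remains to check $G_2^\circ(\overline n,\vec x)$. If $n=0$, it holds because all atoms with fuel $0$ are true. Otherwise $A_k^c(n)$ exists and is less than $e$. Then $(\S)$ gives $\theta_\pi(n,e)$, so $\mathcal M_n\models G_2(\vec x|n)$. Apply Lemma 3 with $D=F_e$ and the relations of $\mathcal M_e$. This completes the proof of Theorem 2. ∎

## C Full Proofs of Theorem 3 and Corollary 2

### C.1 Proof of Theorem 3

*Completeness.* Repeat B.2 for models $D$ that also satisfy the axioms for $\mathit{nat}$, with induction for settled formulae. Let $I'$ be the definable set of numbers that have a numeral satisfying $\mathit{nat}$. By induction on that numeral, $I'$ lies in every definable segment. Since $I'$ contains $0$ and is closed under successor, step 2 gives $I\subseteq I'$.

So $I$ is definable. Step 2 then applies to formulae relativised to $I$, and $I\models\mathsf{PA}$. Hence step 5 works under the assumption $\mathsf{PA}\vdash\|\pi\|$. In step 7, the translation of the induction axiom for $F$ follows from the induction axiom for $F^R$, since $((F^R\supset R)\supset R)\supset F^R$ is provable. The other steps are unchanged, and give a proof in one round.

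*Soundness.* The theory $\mathsf{ACA}_0$ is conservative over $\mathsf{PA}$, and proves that every set belongs to a countable coded $\omega$-model of $\mathsf{WKL}_0$ [Sim09, §§IX.1, VIII.2]. We argue in $\mathsf{ACA}_0$ about a fixed proof. By an external induction on rounds, we may assume $\|\lambda\|$ for each lemma $\lambda$ that it uses.

Suppose that $\theta_\pi(n,m)$ fails for all $m$. König's lemma gives trees $\vec t$ such that $G_1(\vec t\,)$ holds at every precision and $G_2(\vec t\,)$ fails at precision $n$. Let $D$ be the algebra of the trees in a countable coded $\omega$-model of $\mathsf{WKL}_0$ containing $\vec t$. Read $\underline p$ as truth at every precision, and $\mathit{nat}$ as the set of finite numerals.

The equivalence $(*)$ of Lemma 1 holds in $D$, because the required branches exist in the $\omega$-model. So $D$ satisfies the completion, the lemmas and $\underline{G_1}(\vec t\,)$, but not $\underline{G_2}(\vec t\,)$. Every formula over $D$ is arithmetical in the code of the model, so the induction axioms hold as well. Thus $\underline\pi$ is not a first-order consequence of these axioms.

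It cannot be obtained by a further round either. Read the stages as the natural numbers, and pending atoms of stage $j$ in the set $Y_j$ of Appendix A. Then $U$ holds, and the stage translations of the induction axioms hold by arithmetical induction. For the same reason every inductive formula $K$ holds at stage $L$. By steps 3 and 5 of Appendix A, a derivation would give $G_2^L(\vec t\,)$, and hence $\mathcal M_n\models G_2(\vec t\,|n)$. This is a contradiction. ∎

### C.2 Proof of Corollary 2

Fix $e$, and let $L$ be the number of atoms over $F_e$. Let $X_0$ be the set of all these atoms and $X_{j+1}=\mathcal T(X_j)$, so that $X_L=\mathcal M_e$.

Interpret the type $\iota$ by $F_e$, the type $o$ by the Heyting algebra $\{0<\dots<L\}$, any other base type by a point, and function types by full function spaces. Give an atom the value $\max\{j\le L:\text{the atom lies in }X_j\}$. Write $[\![F]\!]$ for the value of $F$, and $v^+=\min(v+1,L)$. If the body of an instance of a program clause has value $v$, then its head has value at least $v^+$.

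A guarded fixed-point term specifies a function by an equation $h(\vec y)=f(\dots,h(\vec N),\dots)$. After $e$ unfoldings the recursive call lies at depth $e$, and no longer affects the value in $F_e$. This gives a solution of the equation, so conversion of fixed-point terms preserves values.

Consider a sequent in one of the given proofs, and let $v$ be the least value of its hypotheses. By induction on the proof, under every assignment to the eigenvariables:

- an ordinary goal $F$ satisfies $v\le[\![F]\!]$;
- a guarded goal $\langle F\rangle$ satisfies $v^+\le[\![F]\!]$.

The first statement is soundness for Heyting-valued models. For the second, a guarded atom is resolved against a clause of $P$, which gains one level. Conjunction and universal quantification are immediate. For $F\supset F'$, the premise gives $\min(v,[\![F]\!])^+\le[\![F']\!]$, and hence $\min(v^+,[\![F]\!])\le[\![F']\!]$.

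The clauses of $P$ have value $L$. So each use of CO-FIX in turn gives $[\![M_i]\!]^+\le[\![M_i]\!]$, that is, $[\![M_i]\!]=L$. Therefore $[\![\pi]\!]=L$. A goal in the sense of Definition 1 has value $L$ exactly when it holds in $X_L$, so $\pi$ holds in $\mathcal M_e$.

The given proofs mention finitely many types, whose interpretations have size elementary in $e$. So the argument can be carried out in $\mathsf{EA}$, which proves $\forall e\,\theta_\pi(e,e)$. Theorem 2 gives $P\looparrowright_1\pi$. ∎
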